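# PROX-METHOD WITH LAGS FOR BLOCK-STRUCTURED MONOTONE VARIATIONAL INEQUALITIES: EFFICIENCY ESTIMATES AND LOWER BOUNDS VIA MAXIMUM CIRCULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a direct product of sets, the efficiency estimate of Nemirovski's prox-method is proportional to a weighted sum of all partial Lipschitz constants of the operator. We regard these constants as arc capacities of a directed graph. When the blocks of the operator can be evaluated in parallel at different points, we show that after a start-up period the sum can be replaced with the value of a maximum circulation. Communication latencies enter as arc costs. The estimate is asymptotically optimal within a factor of 2, even for randomized methods. This holds for every matrix of constants and all latencies obeying the triangle inequality, on products of high-dimensional Euclidean balls, provided that each block may contain a term which is treated implicitly. Without such terms, we prove lower bounds for deterministic methods which match the estimate in special cases. They show that the orientation of the couplings alone can change the optimal rate by a factor of the order of the number of blocks.

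**Key words.** variational inequality, prox-method, decomposition, communication complexity, lower complexity bound, network flow

**AMS subject classifications.** 90C25, 90C33, 90C35, 90C60

## 1. Introduction.

The subject of this paper is a simplifying assumption made in Section 5 of Nemirovski's paper [13]. A variational inequality (v.i.) with a monotone operator $F=(F_1,\dots,F_K)$ is considered there on a product $Z_1\times\dots\times Z_K$. The component $F_p$ is Lipschitz continuous in the $q$-th block of variables with constant $L_{pq}$. Each $Z_p$ carries a distance-generating function with modulus $\alpha_p$ and range $\Theta_p$. With these functions suitably assembled, $N$ steps of the prox-method yield the error

$$
\epsilon\le \frac{\sqrt2}{N}\sum_{p,q}M_{pq},\qquad M_{pq}=L_{pq}\sqrt{\frac{\Theta_p\Theta_q}{\alpha_p\alpha_q}}. \tag{1.1}
$$

The assumption is that $L_{pq}=L_{qp}$. It is natural for saddle point problems, but not for general monotone operators: in a game, one player may influence another much more than he is influenced in return. Still, the assumption looks harmless, since passing to $\max[L_{pq},L_{qp}]$ at most doubles the sum in (1.1). We ask whether this sum is the right quantity to begin with. *Does a method have to pay for every coupling, and if not, for which ones?*

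The answer is that *one pays only for feedback*. Regard $M_{pq}$ as the capacity of an arc $q\to p$, loops included. Suppose that the blocks are processed in parallel rounds, and that information needs $\ell_{pq}$ rounds to get from $q$ to $p$; the basic case is $\ell\equiv1$. Set

$$
\mathrm{Circ}=\max_f\Big\{\sum_{p,q}\ell_{pq}f_{pq}:\ 0\le f_{pq}\le M_{pq},\ \ \sum_q f_{pq}=\sum_q f_{qp}\ \ \forall p\Big\}, \tag{1.2}
$$

and let $h=\max_{p,q}\ell_{pq}$. We build a method which, for arbitrary setups of the blocks, guarantees after $N>(K-1)h$ rounds that

$$
\epsilon\le\frac{2\,\mathrm{Circ}}{N-(K-1)h}. \tag{1.3}
$$

For symmetric $L$ and $\ell\equiv1$, Circ is the sum in (1.1). In general it can be much smaller. On a directed ring, for instance, it is determined by the weakest arc.

The method allows a part of $F_p$ to be treated implicitly. An important case is *decomposition*, where every block can solve its own v.i. with the other blocks frozen, and $N$ counts rounds of communication. For the class of problems with implicit parts on high-dimensional Euclidean balls, we prove that no method, even a randomized one with unrestricted messages, guarantees an error below

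$$
\frac{\mathrm{Circ}}{N+2h-1}. \tag{1.4}
$$

This holds for every matrix $L$ and all latencies obeying the triangle inequality. Both bounds have versions for short horizons. For this class and every $N\ge h$, whatever can be guaranteed in $N$ rounds is guaranteed by our method, within a factor of 6, in $2N$ rounds.

When nothing is treated implicitly, as in [13], estimate (1.3) remains valid, but (1.4) may fail, and we do not determine the optimal rate for all $L$. We do show that the cycles matter in this case too. Section 5 exhibits two matrices $L$ which differ only in the orientation of the couplings. For $N\ge K$, their optimal deterministic rates are of orders $K/N$ and $K^2/N$.

The idea of the method is that *the blocks need not work on the same iteration at the same time*. If block $p$ runs sufficiently far behind block $q$, it sees the current iterate of $q$, and the arc $q\to p$ costs nothing. Otherwise it sees an iterate which is $d$ steps old, and we show that this costs only $2dM_{pq}$, whatever the lags on the other arcs. Choosing the best offsets is then a linear program whose dual is (1.2). In turn, a flow in a time-expanded version of the graph produces the difficult problem.

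Let us relate this to earlier work. The closest results are due to Luo, Rodomanov and Stich [10], who study communication rounds for saddle point problems and for $K$-block v.i.'s with constants $L_{pq}$. To our knowledge, the best estimates available in this setting are of order $\sum_{p\ne q}M_{pq}/N$, which corresponds to equal offsets in our scheme. Oracle counts for multiblock saddle point problems are studied in [14]. The cyclic method of Song and Diakonikolas [16] already pays only for a triangular part of the couplings, but each of its sweeps takes $K$ consecutive rounds.

Several of our ingredients are known. For $K=1$ the recurrence is the forward-reflected-backward, or operator extrapolation, method [11, 8]. Implicit terms are treated as in Cohen's auxiliary problem principle [2]. Compensating delays by extrapolation is used in online learning [3, 6], and prox-steps with several centers appear in [7]. Shifting the clocks of processors is the retiming of Leiserson and Saxe [9]. For $\ell\equiv1$, the program for the offsets is known as the *agony* of a directed graph, and its duality with circulations is known as well [5, 17]. The lower bounds use time-expanded networks [4], chain constructions [12, 15, 1], and random directions hidden by dead zones [18, 19]. What we believe to be new is the estimate which is additive in the lags of the individual arcs, and the matching lower bound for an arbitrary coupling matrix.

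Section 2 describes the problem and the admissible methods. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the examples.

## 2. The problem and the admissible methods.

### 2.1. The problem.

For $p=1,\dots,K$, let $Z_p$ be a convex compact set, not a singleton, in a Euclidean space $E_p$. Let $\|\cdot\|_p$ be a norm on $E_p$ with conjugate norm $\|\cdot\|_{p,*}$. Let $\omega_p$ be a continuously differentiable function on $Z_p$, strongly convex with modulus $\alpha_p$ with respect to $\|\cdot\|_p$. We fix starting points $w_p^0\in Z_p$ and set

$$
\begin{aligned}
\Theta_p&=\max_{u\in Z_p}\big[\omega_p(u)-\omega_p(w^0_p)-\langle\omega_p'(w^0_p),u-w^0_p\rangle\big],\\
V_p(u,x)&=\Theta_p^{-1}\big[\omega_p(u)-\omega_p(x)-\langle\omega_p'(x),u-x\rangle\big].
\end{aligned}
$$

Thus $V_p(u,w_p^0)\le1$ and $V_p(u,x)\ge\frac{\alpha_p}{2\Theta_p}\|u-x\|_p^2$.

Let $F$ be a monotone operator on $Z=Z_1\times\dots\times Z_K$. As in [13], the inaccuracy of a point $z\in Z$ is

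$$
\epsilon(z)=\max_{u\in Z}\langle F(u),z-u\rangle .
$$

The operator comes with a *splitting*

$$
F_p(z)=\Phi_p(z_p;z),
$$

where $\Phi_p:Z_p\times Z\to E_p$ is continuous, is monotone in its first argument, and satisfies

$$
\|\Phi_p(x;z)-\Phi_p(x;z')\|_{p,*}\le\sum_q L_{pq}\|z_q-z'_q\|_q\qquad\forall x\in Z_p,\ z,z'\in Z. \tag{2.1}
$$

The first argument will be treated implicitly. The two main cases are as follows.

- *Explicit splitting:* $\Phi_p(x;z)=F_p(z)$. The $L_{pq}$ are the partial Lipschitz constants of [13].
- *Decomposition:* $\Phi_p(x;z)=F_p(z_1,\dots,z_{p-1},x,z_{p+1},\dots,z_K)$. These are exactly the splittings for which one can take $L_{pp}=0$ for all $p$.

We define $M_{pq}$ by (1.1). By the arithmetic-geometric mean inequality,

$$
L_{pq}\|x-x'\|_p\|y-y'\|_q\le M_{pq}\big[V_p(x,x')+V_q(y,y')\big]\qquad\forall x,x'\in Z_p,\ y,y'\in Z_q. \tag{2.2}
$$

### 2.2. Rounds and latencies.

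Block $p$ is served by an agent who can make calls of two kinds:

(E) given $x$ and $z$, compute $\Phi_p(x;z)$;

(P) given $z$, $c\ge0$ and $\xi\in E_p$, find $x\in Z_p$ such that
$$
\langle\Phi_p(x;z)+c\,\omega_p'(x)+\xi,\ x-u\rangle\le0\qquad\forall u\in Z_p.
$$

The point required in (P) exists by continuity and compactness. For the explicit splitting and $c>0$, (P) is the usual prox-mapping.

The *latencies* $\ell_{pq}$ are positive integers with

$$
\ell_{pp}=1,\qquad \ell_{pq'}\le\ell_{pq}+\ell_{qq'}, \tag{2.3}
$$

and $h=\max_{p,q}\ell_{pq}$. A *method* works in rounds $t=1,\dots,N$. At the beginning of round $t$, agent $p$ knows everything that agent $q$ has seen in rounds $\le t-\ell_{pq}$. It then makes finitely many calls. These may depend on each other's results, with one restriction: the $p$-th blocks $z_p$ of the second arguments must be chosen at the beginning of the round. For decomposition this restriction is void. The agents may use shared randomness, and the result of the method is any point of $Z$ determined by all they have seen.

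Note that different components of $F$ may be evaluated at different points within a round. Our estimates count rounds, and not calls to an oracle which can only return $F(z)$ as a whole.

### 2.3. Schedules and circulations – preliminaries.

A *schedule* is an integer vector $\tau=(\tau_1,\dots,\tau_K)$. Its *lags* are

$$
d_{pq}(\tau)=(\ell_{pq}+\tau_q-\tau_p)_+,\qquad a_+=\max[a,0].
$$

For an integer $T\ge0$, let

$$
\mathcal A_T=\min_{\tau\in\{0,\dots,T\}^K}\ \sum_{p,q}M_{pq}\,d_{pq}(\tau). \tag{2.4}
$$

LEMMA 2.1. *One has $\sum_{p,q}\ell_{pq}M_{pq}=\mathcal A_0\ge\mathcal A_1\ge\dots\ge\mathrm{Circ}$, and $\mathcal A_T=\mathrm{Circ}$ for $T\ge(K-1)h$.*

*Proof.* Assign Lagrange multipliers $\tau_p$ to the balance equations in (1.2). By linear programming duality, Circ is the minimum of the objective in (2.4) over $\tau\in\mathbf R^K$. This gives the first claim.

Let $\tau$ be a real minimizer, and let $\theta$ be uniformly distributed on $[0,1)$. The difference $\lfloor\tau_q+\theta\rfloor-\lfloor\tau_p+\theta\rfloor$ takes at most two consecutive integer values and has mean $\tau_q-\tau_p$. The function $(\ell_{pq}+\cdot)_+$ is affine between consecutive integers. Hence this rounding preserves the objective in the mean, and an integer minimizer exists.

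Suppose that two neighbouring values among the coordinates of an integer minimizer differ by more than $h$. Shift all coordinates above this gap down until the gap equals $h$. The arcs crossing the gap upwards keep zero lags, and the lags of the arcs crossing it downwards decrease. Repeating this, we get a minimizer whose coordinates fit in a segment of length $(K-1)h$. □

## 3. The prox-method with lags.

### 3.1. The conceptual recurrence.

Let us fix nonnegative integers $d_{pq}$. We consider points $w^s\in Z$, $s=1,\dots,n$, with the convention $w^s=w^0$ for $s\le0$.

Agent $p$ does not see $w^s$ at once, but improves its picture of this point in stages $j=0,1,\dots$. The picture at stage $j$ is the point $y^{p,s,j}\in Z$ with the blocks

$$
y^{p,s,j}_q=\begin{cases}w_q^s,& d_{pq}\le j,\\ w_q^{s-d_{pq}},& d_{pq}>j.\end{cases}
$$

For $s\ge1$ we set

$$
g_p^{s,j}=\Phi_p(w_p^s;y^{p,s,j}),\qquad \Delta_p^{s,j}=g_p^{s,j}-g_p^{s,j-1}\quad(j\ge1),
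$$

and for $s\le0$ we set $\Delta_p^{s,j}=0$. We have $y^{p,s,j}=w^s$ for large $j$, and the pictures at stages $j-1$ and $j$ differ only in the blocks with $d_{pq}=j$. Therefore

$$
\begin{array}{ll}
(a)& F_p(w^s)=g_p^{s,0}+\sum\limits_{j\ge1}\Delta_p^{s,j},\\[2mm]
(b)& \|\Delta_p^{s,j}\|_{p,*}\le\sum\limits_{q:\,d_{pq}=j}L_{pq}\|w_q^s-w_q^{s-j}\|_q .
\end{array} \tag{3.1}
$$

Every arc with lag $j\ge1$ contributes to both of its ends a prox-term centered $j$ steps in the past. The resulting weights are

$$
c_{pj}=\sum_{q:\,d_{pq}=j}M_{pq}+\sum_{q:\,d_{qp}=j}M_{qp}.
$$

The recurrence requires that $w_p^s$ solve the v.i. on $Z_p$ with the operator

$$
x\mapsto\Phi_p(x;y^{p,s,0})+\sum_{j\ge1}\Delta_p^{s-j,j}+\frac1{\Theta_p}\sum_{j\ge1}c_{pj}\big[\omega_p'(x)-\omega_p'(w_p^{s-j})\big]. \tag{3.2}
$$

Thus an error caused by information which is $j$ steps old is corrected $j$ steps later.

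PROPOSITION 3.1. *Let $w^1,\dots,w^n$ satisfy the recurrence. Then*

$$
\sum_{s=1}^n\langle F(w^s),w^s-u\rangle\le2\sum_{p,q}M_{pq}d_{pq}\qquad\forall u\in Z. \tag{3.3}
$$

*Proof.* Fix $u\in Z$ and, for this proof only, extend the sequence by $w^s=u$ for $s>n$. Let

$$
P_{pj}=\sum_{s=1}^{n+j}V_p(w_p^s,w_p^{s-j}),\qquad G_p^s=g_p^{s,0}+\sum_{j\ge1}\Delta_p^{s-j,j}\quad(1\le s\le n).
$$

From (3.2) and the identity
$$
\Theta_p^{-1}\langle\omega_p'(x)-\omega_p'(x'),u_p-x\rangle=V_p(u_p,x')-V_p(u_p,x)-V_p(x,x')
$$
we get, for $1\le s\le n$,

$$
\langle G_p^s,w_p^s-u_p\rangle\le\sum_{j\ge1}c_{pj}\big[V_p(u_p,w_p^{s-j})-V_p(u_p,w_p^s)-V_p(w_p^s,w_p^{s-j})\big]. \tag{3.4}
$$

On summation over $s$, the first two terms in the brackets telescope to

$$
jV_p(u_p,w_p^0)-\sum_{s=n-j+1}^nV_p(u_p,w_p^s).
$$

The last sum consists of the terms of $P_{pj}$ with indices $n+1,\dots,n+j$. Consequently,

$$
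\sum_{s=1}^n\langle G_p^s,w_p^s-u_p\rangle\le\sum_{j\ge1}c_{pj}\,(j-P_{pj}). \tag{3.5}
$$

By (3.1.$a$), $F_p(w^s)-G_p^s=\sum_{j\ge1}(\Delta_p^{s,j}-\Delta_p^{s-j,j})$. For every $j\ge1$,

$$
\begin{aligned}
\sum_{s=1}^n\langle\Delta_p^{s,j}-\Delta_p^{s-j,j},w_p^s-u_p\rangle
&=\sum_{s=1}^n\langle\Delta_p^{s,j},w_p^s-w_p^{s+j}\rangle\\
&\le\sum_{q:\,d_{pq}=j}\ \sum_{s=1}^nL_{pq}\|w_p^{s+j}-w_p^s\|_p\|w_q^s-w_q^{s-j}\|_q&&\text{[by (3.1.}b)]\\
&\le\sum_{q:\,d_{pq}=j}M_{pq}(P_{pj}+P_{qj})&&\text{[by (2.2)]}.
\end{aligned}
$$

The sum of the right hand sides over $p$ and $j$ equals $\sum_{p,j}c_{pj}P_{pj}$. When we add the inequalities (3.5), all $P_{pj}$ cancel. What remains is $\sum_{p,j}jc_{pj}=2\sum_{p,q}M_{pq}d_{pq}$. □

### 3.2. From the recurrence to an algorithm.

Given integers $0\le T<N$, the algorithm is as follows.

> **Initialization.** Choose an optimal schedule $\tau$ in (2.4). Set $d_{pq}=d_{pq}(\tau)$, $n=N-T$ and
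> $$J_p=\{d_{pq}:L_{pq}>0\}\setminus\{0\}.$$
>
> **Round $t$, agent $p$.** Let $s=t-\tau_p$, and do nothing unless $1\le s\le n$. Compute $g_p^{s-j,j}$ for all $j\in J_p$ with $j<s$. Then find $w_p^s$ from (3.2), compute $g_p^{s,0}$, and send $w_p^s$ to the other agents.
>
> **Result.** $z^N=\frac1n\sum_{s=1}^nw^s$.

THEOREM 3.2. *The algorithm is a method in the sense of Section 2.2. In each round, agent $p$ makes at most one call* (P) *and at most $1+|J_p|\le K+1$ calls* (E). *One has*

$$
\epsilon(z^N)\le\frac{2\mathcal A_T}{N-T}. \tag{3.6}
$$

*In particular,* (1.3) *holds with $T=(K-1)h$. If $F$ comes from a convex-concave saddle point problem, the same bound holds for the duality gap.*

*Proof.* For $j\notin J_p$ we have $\Delta_p^{s,j}=0$ by (3.1.$b$). Hence the computed values of $g$, stored from round to round, determine all the corrections in (3.2).

The second arguments used at step $s$ are the points $y^{p,s-j,j}$ with $j\ge0$. Their $q$-th blocks have the form $w_q^{s'}$ with $s'\le s-d_{pq}$. Such a block is either the starting point, or was produced in round

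$$
s'+\tau_q\le s-(\ell_{pq}+\tau_q-\tau_p)+\tau_q=t-\ell_{pq}.
$$

So it is known to agent $p$ at the beginning of round $t$. The prox-centers in (3.2) are the agent's own earlier iterates. All agents finish by round $n+T=N$.

By monotonicity, $\langle F(u),z^N-u\rangle\le\frac1n\sum_s\langle F(w^s),w^s-u\rangle$, and (3.6) follows from (3.3). Finally, let $F=(\psi'_x,-\psi'_y)$ for a convex-concave $\psi$, and write $u=(x,y)$ and $z^N=(x^N,y^N)$. By the gradient and Jensen inequalities, the same average is at least $\psi(x^N,y)-\psi(x,y^N)$, as in [13, Proposition 2.2]. □

REMARK 3.3. The timing argument uses only the inequalities $d_{pq}\ge d_{pq}(\tau)$. Rounding the positive lags up to powers of 2 at most doubles (3.6) and ensures $|J_p|\le2+\log_2(T+h)$. Further, suppose that the inequality in (P) is satisfied only with a tolerance $\delta_p$. Then $\delta_p$ is added to (3.4), and $\sum_p\delta_p$ is added to (3.6).

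## 4. Lower complexity bounds.

In this section $Z_p$ is the Euclidean ball of radius $R_p$ centered at the origin of $\mathbf R^\nu$, with $\omega_p=\frac12\|\cdot\|_2^2$ and $w_p^0=0$. Then $M_{pq}=\frac12L_{pq}R_pR_q$. Dividing the $p$-th block of variables by $R_p$ and multiplying $\Phi_p$ by $R_p$ preserves $M$, the error measure and the form of the calls. In the proofs we may therefore assume that $R_p=1$ and $L=2M$.

### 4.1. General splittings.

Fix $L$, the radii and the latencies. Call an accuracy $\epsilon$ *attainable in $N$ rounds* if there is a number $Q$ with the following property. For every dimension $\nu$, some $N$-round method with at most $Q$ calls ensures $\epsilon(z)\le\epsilon$ with probability at least $1/2$, for every monotone operator with a splitting satisfying (2.1). Let $\mathrm{Risk}_N$ be the infimum of the attainable accuracies. When the diagonal of $L$ is zero, this is the risk of decomposition methods.

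THEOREM 4.1. *For every nonnegative matrix $L$, all latencies satisfying* (2.3) *and every $N\ge1$,*

$$
\mathrm{Risk}_N\ge\frac{\mathcal A_{N-1}}{N+2h-1}\ge\frac{\mathrm{Circ}}{N+2h-1}. \tag{4.1}
$$

*Proof.* The second inequality is given by Lemma 2.1. We prove the first one in four steps.

$1^0$. *The flow.* Consider the network with the nodes $v=(p,k)$, where $1\le p\le K$ and $2-h\le k\le N+h$. There are $m=N+2h-1$ nodes for each block. The nodes with $k\le1$ are sources, and those with $k>N$ are sinks. For all $p,q$ and all $k$ with $2-\ell_{pq}\le k\le N$, there is an arc

$$
(q,k)\to(p,k+\ell_{pq})
$$

of capacity $L_{pq}$. No arc enters a source or leaves a sink.

Let $X$ be a set of nodes which contains all sources and no sinks. Let $\tau_p\in\{0,\dots,N-1\}$ be the number of nodes $(p,k)\in X$ with $k\ge2$. Exactly $\ell_{pq}+\tau_q$ arcs from block $q$ to block $p$ start in $X$. Their ends are distinct and are not sources, so at most $\tau_p$ of them end in $X$. The capacity of the cut defined by $X$ is therefore at least

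$$
\sum_{p,q}L_{pq}d_{pq}(\tau)\ge2\mathcal A_{N-1}.
$$

By the max-flow min-cut theorem, there is a feasible flow from the sources to the sinks with value at least $2\mathcal A_{N-1}$. Let $f_{vv'}$ be its amount on the arc $v'\to v$. Let $\mathrm{in}_v$ and $\mathrm{out}_v$ be the amounts entering and leaving $v$, and set

$$
a_v=\tfrac12(\mathrm{in}_v+\mathrm{out}_v).
$$

$2^0$. *The operator.* For every $p$, choose orthonormal vectors $e_v\in E_p$, one for each node $v=(p,k)$, and write $z_v=\langle e_v,z_p\rangle$. Set

$$
r=m^{-1/2},\qquad\lambda=1+\max_va_v,\qquad\phi(t)=(t-\delta)_+,
$$

where $0<\delta<r$. Let $b_v=ra_v$ at the sources and $b_v=0$ elsewhere. Define

$$
\Phi_p(x;z)=\lambda x-\sum_{v=(p,k)}\Big[(\lambda-a_v-\delta)\,\phi(\langle e_v,x\rangle)+\sum_{v'}f_{vv'}\phi(z_{v'})+b_v\Big]e_v . \tag{4.2}
$$

The function $t\mapsto\lambda t-(\lambda-a_v-\delta)\phi(t)$ has slope at least $a_v+\delta$. Thus $\Phi_p$ is strongly monotone in $x$, and every call (P) has a unique answer.

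The arcs from block $q$ to block $p$ have distinct starts and distinct ends, and each carries at most $L_{pq}$. Since $\phi$ is Lipschitz continuous with constant 1, relation (2.1) holds.

Finally, for $z,z'\in Z$ and $\zeta_v=|z_v-z'_v|$,

$$
\langle F(z)-F(z'),z-z'\rangle\ge\sum_va_v\zeta_v^2-\sum_{v,v'}f_{vv'}\zeta_v\zeta_{v'}=\frac12\sum_{v,v'}f_{vv'}(\zeta_v-\zeta_{v'})^2\ge0,
$$

so that $F$ is monotone.

$3^0$. *The error.* Let $u_p=r\sum_ke_{(p,k)}$, so that $u\in Z$. The vector $F(u)$ is a combination of the $e_v$ with the coefficients

$$
r(a_v-\mathrm{in}_v)-b_v+O(\delta).
$$

Here and below, the constants in $O(\delta)$ depend only on the network and the flow, and not on $\nu$. Up to $O(\delta)$, this coefficient is zero at the sources, by the choice of $b_v$. It is zero at the intermediate nodes, by conservation of flow. At the sinks it equals $-\frac r2\mathrm{in}_v$. It follows that if $z\in Z$ satisfies $z_v\le\delta$ at all sinks, then

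$$
\epsilon(z)\ge\langle F(u),z-u\rangle\ge\frac{r^2}2\sum_{v\text{ is a sink}}\mathrm{in}_v-O(\delta)\ge\frac{\mathcal A_{N-1}}m-O(\delta). \tag{4.3}
$$

$4^0$. *The sinks remain hidden.* Choose the $K$ orthonormal systems independently and uniformly at random, and fix a method with at most $Q$ calls. Let $\Phi_p^t$ be given by (4.2) with the outer sum restricted to $k\le t$. This mapping is also strongly monotone in $x$. Consider the *simulated* run, in which the calls of agent $p$ in round $t$ are answered according to $\Phi_p^t$.

The mapping $\Phi_p^t$ involves only the vectors

$$
e_{(p,k)},\ k\le t;\qquad e_{(q,k)},\ k\le t-\ell_{pq}\quad(q\ne p). \tag{4.4}
$$

We claim that everything agent $p$ sees through round $t$ of the simulated run is a function of the vectors (4.4) and of the random seed of the method. We claim also that what it knows at the beginning of round $t$ does not involve $e_{(p,t)}$. Both statements follow by induction on $t$. Indeed, the history of agent $q$ through round $t-\ell_{pq}$ involves $e_{(q,k)}$ only for $k\le t-\ell_{pq}$. For $q'\ne q$, it involves $e_{(q',k)}$ only for

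$$
k\le t-\ell_{pq}-\ell_{qq'}\le t-\ell_{pq'},
$$

where we have used (2.3).

Consider now the following inner products in the simulated run:

- $\langle e_{(p,k)},x\rangle$ with $k>t$, where $x$ is the first argument of a call (E), or the answer to a call (P), made by agent $p$ in round $t$;
- $\langle e_{(q,k)},z_q\rangle$ with $k>t-\ell_{pq}$, where $z$ is the second argument of a call made by agent $p$ in round $t$;
- $\langle e_{(p,k)},z_p\rangle$ with $k>N$, where $z$ is the result.

In each case, the second factor has norm at most 1. It is determined by the seed, the systems of the other blocks, and the vectors of the same system with smaller indices. (For $q=p$ in the second item, we use the rule that $z_p$ is chosen at the beginning of the round.) Given these data, the first factor is uniformly distributed on the unit sphere of a subspace of dimension at least $\nu-m$. By the Chebyshev inequality, the inner product exceeds $\delta$ with probability at most $\delta^{-2}(\nu-m)^{-1}$. There are at most $(Q+1)(K+1)m$ such products. For large $\nu$, with probability at least $3/4$ none of them exceeds $\delta$.

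On this event, all terms of (4.2) with $k>t$ vanish at every pair $(x,z)$ occurring in a call of agent $p$ in round $t$. The simulated answers are then correct answers for $\Phi_p$. Since the answers are unique, the actual run coincides with the simulated one, and its result satisfies (4.3).

By averaging, there is a fixed choice of the systems for which (4.3) holds with probability at least $3/4$ over the seed. Since $\delta$ can be taken arbitrarily small, (4.1) follows. □

COROLLARY 4.2. *If $N>(K-1)h$, then*

$$
\frac{\mathrm{Circ}}{N+2h-1}\le\mathrm{Risk}_N\le\frac{2\,\mathrm{Circ}}{N-(K-1)h}.
$$

*For every $N\ge h$, the algorithm of Section 3 guarantees in $2N-1$ rounds an error of at most $6\,\mathrm{Risk}_N$.*

*Proof.* The first claim combines Lemma 2.1 with Theorems 3.2 and 4.1. For the second, run $2N-1$ rounds with $T=N-1$. The error is at most $2\mathcal A_{N-1}/N$, while $\mathrm{Risk}_N\ge\mathcal A_{N-1}/(3N)$. □

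REMARK 4.3. For $\ell\equiv1$, a lower bound $\mathrm{Circ}/(2N+2)$ holds already when the implicit terms are known multiples of the identity, so that (P) is a projection onto a ball. To see this, let $f$ be twice an optimal solution of (1.2), and put this circulation on every layer of the network. Set $a_p=\sum_qf_{pq}$, let $b_v=ra_p$ at the source of block $p$, and replace (4.2) with

$$
\Phi_p(x;z)=(a_p+\delta)x-\sum_{v=(p,k)}\Big[\sum_{v'}f_{vv'}\phi(z_{v'})+b_v\Big]e_v .
$$

Since $a_p\ge\frac12(\mathrm{in}_v+\mathrm{out}_v)$ at all nodes of block $p$, steps $2^0$ and $4^0$ remain valid. In step $3^0$, give $u$ the coordinate $r/2$ at the sinks. The resulting bound is $\frac{r^2}4\sum_pa_p-O(\delta)$, where $r^2=1/(N+1)$ and $\sum_pa_p=2\,\mathrm{Circ}$.

### 4.2. The explicit splitting.

For the explicit splitting, monotonicity ties the off-diagonal constants to the diagonal ones. For example, if all $L_{pp}$ vanish, the Jacobian of $F$ is skew-symmetric almost everywhere, and no one-way coupling is possible. Hence (4.1) cannot hold for every $L$ in this subclass. The following block version of the classical chain argument [12, 15] suffices for our examples.

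PROPOSITION 4.4. *Let $H$ be a complex $K\times K$ matrix such that*

$$
H+H^*\succeq0,\qquad|H_{pq}|\le M_{pq},\qquad\sum_q\operatorname{Re}H_{pq}=0\quad\forall p.
$$

*Consider a deterministic method which in each of $N$ rounds evaluates $F$ at a batch of points, with at most $Q$ points in all. Let $\nu\ge Q+N+2$. Then there is an affine monotone operator with partial Lipschitz constants at most $L_{pq}$ for which the result $z$ of the method satisfies*

$$
\epsilon(z)\ge\frac1{N+1}\sum_{p,q}\operatorname{Im}H_{pq}. \tag{4.5}
$$

*Proof.* Write $2H=C+\mathrm iD$ with real $C$ and $D$. Let $B$ be the skew-symmetric matrix of order $N+1$ given by

$$
(B\zeta)_k=\tfrac12(\zeta_{k+1}-\zeta_{k-1}),\qquad\zeta_0=\zeta_{N+2}=0.
$$

Its eigenvalues have the form $\mathrm i\beta$ with $|\beta|\le1$. The matrix $A=C\otimes I+D\otimes B$ is unitarily similar to the direct sum of the matrices $C+\mathrm i\beta D$. These are convex combinations of $2H$ and $2\overline H$, whence $A+A^T\succeq0$. The block $C_{pq}I+D_{pq}B$ of $A$ has norm at most $2|H_{pq}|\le L_{pq}$.

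Given orthonormal vectors $e_{(p,k)}\in E_p$, $1\le k\le N+1$, let $A$ act on the coordinates of $z$ along these vectors, and let it vanish on their orthogonal complement. With $r=(N+1)^{-1/2}$ and $D_p=\sum_qD_{pq}$, set

$$
F_p(z)=(Az)_p-\tfrac r2D_p\,e_{(p,1)}.
$$

Once the batch of round $t$ has been selected, we choose $e_{(p,t)}$ orthogonal to the preceding vectors of its system and to the $p$-th blocks of all points selected so far. The values of $F$ on this batch involve only the vectors with $k\le t$, so they are consistent with all later choices. At the end, we choose $e_{(p,N+1)}$ in the same way, making it also orthogonal to the $p$-th block of the result $z$.

For $u_p=r\sum_ke_{(p,k)}$ we have $F_p(u)=-\frac r2D_p\,e_{(p,N+1)}$, since the row sums of $C$ vanish. Thus $\langle F(u),z-u\rangle=\frac{r^2}2\sum_pD_p$, which gives (4.5). □

The choice $H_{pq}=\mathrm i\min[M_{pq},M_{qp}]$ is always admissible. In particular, for symmetric $L$ the estimate (1.1) of [13] is optimal among deterministic methods, up to an absolute constant factor.

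## 5. Examples.

**Example 1: The weakest link.** Consider decomposition with two blocks. A circulation carries equal amounts in both directions, so

$$
\mathrm{Circ}=(\ell_{12}+\ell_{21})\min[M_{12},M_{21}].
$$

The rate is governed by the *smaller* of the two constants, while the sum in (1.1) is governed by the larger one. Their ratio can be arbitrary. Indeed, any Lipschitz continuous coupling becomes monotone after adding a large multiple of the identity, and this does not change $L$ in the decomposition setting. Similarly, for a directed ring of $K$ blocks, Circ is the smallest capacity on the ring times the total latency of the ring.

**Example 2: Symmetric couplings on a network.** If $L$ is symmetric, as in saddle point problems, then $M$ itself is a circulation. Hence $\mathcal A_T=\sum_{p,q}\ell_{pq}M_{pq}$ for all $T$, and Theorem 3.2 with $T=0$ gives

$$
\epsilon(z^N)\le\frac2N\sum_{p,q}\ell_{pq}M_{pq}.
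$$

If instead the agents exchange all blocks at every step, (1.1) gives an estimate of order $h\sum_{p,q}M_{pq}/N$. Thus the largest latency is replaced with a weighted mean of the latencies. For blocks placed on a line, with $\ell_{pq}=\max[1,|p-q|]$ and $M_{pq}=(1+|p-q|)^{-3}$, the estimate improves from $O(K^2/N)$ to $O(K/N)$.

In the remaining two examples, the $Z_p$ are unit Euclidean balls and $\ell\equiv1$.

**Example 3: A hierarchy.** Let $L_{pp}=1$, $L_{pq}=2$ for $q<p$, and $L_{pq}=0$ for $q>p$. For the explicit splitting, all these constants are attained by the monotone operator $F_p(z)=z_p+2\sum_{q<p}z_q$. Estimate (1.1) is of order $K^2/N$.

Take $T=\lfloor N/2\rfloor$. Divide the blocks into at most $T+1$ consecutive groups of size at most $\lceil K/(T+1)\rceil$, and give the groups the offsets $0,1,\dots$. Arcs of positive capacity between different groups have zero lags, and a group of size $k$ contributes $k^2$ to $\sum_{p,q}L_{pq}d_{pq}$. Theorem 3.2 yields

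$$
\epsilon(z^N)\le\frac{4K^2}{N^2}+\frac{2K}N. \tag{5.1}
$$

With this schedule $J_p=\{1\}$, so each component of $F$ is needed at two points per round, as in a step of the prox-method. The gain over (1.1) is of order $\min[N,K]$.

Conversely, every schedule with at most $N$ distinct offsets has $\sum_{p,q}L_{pq}d_{pq}\ge\max[K,K^2/N]$, as one sees by counting only the pairs with equal offsets. By Theorem 4.1, estimate (5.1) is optimal in order for general splittings and all $N$. For the explicit splitting, Proposition 4.4 with $H=\frac{\mathrm i}2I$ gives the deterministic lower bound $K/(2N+2)$. This matches (5.1) in order when $N\ge K$.

**Example 4: A round table.** Let $K\ge3$ be odd and $\theta_{pq}=2\pi(p-q)/K$. Set $L_{pp}=1$, $L_{pq}=2$ if $\sin\theta_{pq}>0$, and $L_{pq}=0$ if $\sin\theta_{pq}<0$. As in Example 3, every pair of blocks is coupled in exactly one direction, with constant 2.

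Let $H_{pq}=\frac12L_{pq}e^{\mathrm i\theta_{pq}}$. Then $H+H^*=[e^{\mathrm i\theta_{pq}}]_{p,q}$ is positive semidefinite of rank one. Every row sum of $H$ equals

$$
\frac12+\sum_{j=1}^{(K-1)/2}e^{2\pi\mathrm ij/K}=\frac{\mathrm i}2\cot\frac\pi{2K}.
$$

Since $\cot\frac\pi{2K}\ge\frac K2$, Proposition 4.4 gives the lower bound $K^2/(4N+4)$. Theorem 3.2 with $T=0$ gives the upper bound $K^2/N$.

Examples 3 and 4 have the same diagonal and the same unordered pairs $\{L_{pq},L_{qp}\}$. Yet for the explicit splitting and $N\ge K$, their optimal deterministic rates are of orders $K/N$ and $K^2/N$. Hence no pairwise symmetrization of the partial Lipschitz constants, whether by maximum, minimum or a mean, describes the number of rounds needed, even for the class of operators considered in [13].
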